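# Rigidity and Flexibility of Tensor Product Approximation Spaces under Changes of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lipschitz changes of variables, bounded on $L_2$, in the best $N$ term approximation spaces $A_q^\alpha(L_2)$ and $A_q^\alpha(H^1)$, $q^{-1}=\alpha+\frac12$, of tensor product wavelet bases on a cube of dimension $d\ge2$. There is a critical rate, equal to $\frac32$ in $L_2$ and to $\frac12$ in $H^1$. At and above it, only coordinatewise maps can preserve the spaces. Below it, every diffeomorphism compactly isotopic to the identity is a uniform limit of maps, not necessarily injective, which preserve them. For $\alpha$ below a small absolute constant, the approximating maps can be taken to be bi-Lipschitz homeomorphisms.

*AMS classification:* 41A25, 41A63, 46E35.

*Key words and phrases:* Best $N$ term approximation, Sparse grids, Change of variables, Lower bounds, Convex integration.

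## 1. Introduction

This paper is concerned with the dependence of adaptive sparse grid approximation on the choice of coordinates. Nitsche [11] identified the best $N$ term approximation spaces of tensor product wavelet bases on the unit cube. In $L_2$ they are tensor products of univariate Besov spaces, and in $H^1$ they are intersections of such products. He also showed that solutions of elliptic problems on polygons and polyhedra have unlimited smoothness in these scales, once they are transported to the cube [11, Remarks 7 and 8].

A domain can be parametrized in many ways. For isotropic Besov regularity this is harmless, since isotropic Besov spaces are invariant under smooth diffeomorphisms. One is led to ask how much of this invariance Nitsche's theory can be given.

The spaces of [11] have since been related to spaces of dominating mixed and of hybrid smoothness [13], [6]. Changes of variables which act on each coordinate separately are well understood in the mixed smoothness setting, see [10]. It is also well known that tensor product methods are sensitive to oblique features. See [1] for sparse grids, [4] for the limited rate of a diagonal cusp, and [14] for tensor rank. We do not know of an earlier result which determines for which rates a change of variables has to be coordinatewise.

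Our aim is to answer this question for Lipschitz maps $\Phi$ such that $f\mapsto f\circ\Phi$ is bounded on $L_2$. We begin with a lower bound. If the differential of $\Phi$ at a single point fails to permute the coordinate axes, then $\Phi$ destroys every rate of convergence, even for functions of unlimited tensor product smoothness (Theorem 1).

We then show that a map which retains the rate $\frac32$ in $L_2$, or $\frac12$ in $H^1$, in the sense of the spaces $A_q^\alpha$, must be coordinatewise (Theorem 2). Both numbers are sharp in every dimension $d\ge2$. For all smaller rates, maps with folds preserve the spaces and approximate every diffeomorphism compactly isotopic to the identity (Theorem 3).

One might expect injectivity to restore rigidity. For small rates it does not. There is an absolute constant $\alpha_1>0$ such that the same diffeomorphisms are uniform limits of bi-Lipschitz homeomorphisms which act as automorphisms of both scales for all $\alpha<\alpha_1$ (Theorem 4).

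The closest precedent for the last result is due to Kleiner, Müller, Székelyhidi, and Xie [7]. They used convex integration (see [9]) to find planar bi-Lipschitz maps which are not coordinatewise, although their differentials permute the axes almost everywhere. For approximation we need a quantitative property along *every* axis-parallel segment, for the map and for its inverse. We give a direct construction with this property.

## 2. Approximation Spaces and Transport Maps

Throughout, $Q=(0,1)^d$ with $d\ge2$, $t\in\{0,1\}$, $H^0=L_2$, and $q^{-1}=\alpha+\frac12$.

We use compactly supported orthonormal wavelets on $\mathbf R$, and their boundary adapted versions [2] on $(0,1)$. Their smoothness and number of vanishing moments are taken as large as the value of $\alpha$ at hand requires. The scaling functions are placed on level $0$. A tensor product wavelet $\psi_\lambda$ has a level $j=(j_1,\dots,j_d)$, and we put $\psi^t_\lambda=2^{-t|j|_\infty}\psi_\lambda$. On $Q$ and on $\mathbf R^d$ we define $X_t^\alpha$ by
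$$
\Big\|\sum_\lambda c_\lambda\psi_\lambda^t\Big\|_{X_t^\alpha}:=\|(c_\lambda)\|_{\ell_q}.
$$
Then $X_t^0=H^t$. By [11, Lemma 2, Theorems 5 and 6], for $\alpha>0$,
$$
X_0^\alpha(Q)=\hat B_q^\alpha=A_q^\alpha(L_2),\qquad X_1^\alpha(Q)=\tilde B_q^\alpha=A_q^\alpha(H^1),
$$
where the approximation spaces refer to any tensor product wavelet basis of sufficiently high order. In particular, the best $N$ term error of $f\in X_t^\alpha$ satisfies $\sigma_N(f)_{H^t}=\mathcal O(N^{-\alpha})$. We write $X_t^\infty=\bigcap_{\alpha>0}X_t^\alpha$.

**Remark 1.** Kronecker products of matrices bounded on $\ell_q$ are bounded on $\ell_q$, and $2^{|j|_\infty}\sim\sum_i2^{j_i}$. Hence a tensor product of operators, acting on disjoint groups of variables, is bounded on $X_0^\alpha$ if its factors are. It is bounded on $X_1^\alpha$ if its factors are bounded on both $X_0^\alpha$ and $X_1^\alpha$.

In one variable $X_t^\alpha=B_q^{\alpha+t}(L_q)$. Standard univariate results [15] therefore give the boundedness of restriction to $Q$, of an extension from $Q$, and of multiplication by tensor products of test functions. They also give local invariance under smooth diffeomorphisms of each variable.

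**Definition 1.** A *transport map* is a Lipschitz map $\Phi:\bar Q\to\bar Q$ such that $|\Phi^{-1}(U)|\le C|U|$ for all Borel sets $U$. It *preserves* a space $X$ if $f\circ\Phi\in X$ for all $f\in X$. It is *coordinatewise* if
$$
\Phi(x)=(\varphi_1(x_{\pi(1)}),\dots,\varphi_d(x_{\pi(d)}))
$$
for a permutation $\pi$. A matrix is *monomial* if each row and each column contains exactly one nonzero entry.

Composition with a transport map is bounded on $L_2$ and on $H^1$. Every bi-Lipschitz map of $\bar Q$ into itself is a transport map. Applying the definition to images of small balls gives
$$
|\det\nabla\Phi(x)|\ge C^{-1}\quad\text{at every point of differentiability }x\in Q.\tag{1}
$$

**Definition 2.** An *atom of order $r$* is a function $\varphi$ on $\mathbf R^d$, supported in an axis-parallel box $R$ with sides $\ell_1,\dots,\ell_d\lesssim1$, such that
$$
|\partial^\beta\varphi|\le(\min_i\ell_i)^t\,|R|^{-1/2}\prod_i\ell_i^{-\beta_i},\qquad\beta\in\{0,\dots,r\}^d.
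$$

The functions $\psi_\lambda^t$ on $\mathbf R^d$ and their translates are bounded multiples of atoms.

**Lemma 1.** *Atoms of order $r>\alpha+t$ are uniformly bounded in $X_t^\alpha$.*

**Proof.** Put $\mu_i=2^{j_i}\ell_i$. On level $j$ there are $\lesssim\prod_i\max(1,\mu_i)$ nonzero coefficients $c_\lambda$. We use vanishing moments in the variables with large $\mu_i$, together with $2^{|j|_\infty}\min_i\ell_i\le\prod_i\max(1,\mu_i)$. This gives
$$
|c_\lambda|\lesssim\prod_i\min(\mu_i^{1/2},\mu_i^{t-r-1/2}).
$$
The resulting geometric series converge, since $q(r+\frac12-t)>1$. ■

## 3. A Lower Bound for Transported Functions

Let $E_N(f)$ be the distance in $H^t(Q)$ from $f$ to the sums of $N$ products of arbitrary univariate $H^t$ functions. Then $E_N(f)\le\sigma_N(f)_{H^t}$ for every tensor product basis. Moreover, $E_N(f)\to0$ and $E_{2N}(f+g)\le E_N(f)+E_N(g)$.

**Theorem 1.** *Let $\Phi$ be a transport map which is differentiable at some $x^0\in Q$ with $\nabla\Phi(x^0)$ not monomial. For every sequence of positive numbers $\varepsilon_N\to0$ there is $f\in X_t^\infty(Q)$ such that*
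$$
\limsup_{N\to\infty}\ \varepsilon_N^{-1}E_N(f\circ\Phi)=\infty.
$$

**Proof.** The matrix $A=\nabla\Phi(x^0)$ is invertible by (1). Hence one of its rows, say the $p$th row $a$, has two nonzero entries. We may assume $a_1a_2\ne0$. Let $y^0=\Phi(x^0)$, and let $\theta\in C_c^\infty(-1,1)$ equal $1$ on $[-\frac12,\frac12]$. For $0<\delta,\eta<1$ put
$$
f_{\delta,\eta}(y)=(\delta\eta)^t\delta^{-d/2}\eta^{-1/2}\,\theta\Big(\frac{y_p-y_p^0}{\delta\eta}\Big)\prod_{i\ne p}\theta\Big(\frac{y_i-y_i^0}{\delta}\Big).
$$
By Lemma 1 this family is bounded in each $X_t^\alpha$. Also $\|f_{\delta,\eta}\circ\Phi\|_{H^t}\le C_1$.

**Claim.** *There is $c>0$ such that, for each $N$, some member of the family satisfies $E_N(f_{\delta,\eta}\circ\Phi)\ge c$.*

Fix a cube $K$ centered at $0$ on which $|Az|_\infty<\frac12$. As $\delta\to0$, the maps $\delta^{-1}(\Phi(x^0+\delta z)-y^0)$ converge to $Az$ uniformly on $K$. The functions
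$$
F_{\delta,\eta}(z)=\delta^{d/2}\,\big[\partial_1^t(f_{\delta,\eta}\circ\Phi)\big](x^0+\delta z)
$$
are bounded in $L_2(K)$. For fixed $\eta$ they converge as distributions, and hence weakly, to
$$
G_\eta(z)=a_1^t\,\eta^{-1/2}\theta^{(t)}(a\cdot z/\eta).
$$

For small $\eta$ we have $\|G_\eta\|_{L_2(K)}\sim1$. Regard $G_\eta$ as an integral kernel in the variables $z_1$ and $z'=(z_2,\dots,z_d)$. Since $a_1a_2\ne0$, both $\int|G_\eta|\,dz_1$ and $\int|G_\eta|\,dz'$ are $\mathcal O(\eta^{1/2})$. By Schur's test, so is the operator norm. Thus every kernel $S$ of rank at most $N$ satisfies
$$
|\langle S,G_\eta\rangle|\lesssim(N\eta)^{1/2}\|S\|_{L_2(K)}.
$$
If $\delta$ is sufficiently small, depending on $\eta$, it follows that
$$
1\lesssim\langle F_{\delta,\eta},G_\eta\rangle\lesssim\|F_{\delta,\eta}-S\|_2+(N\eta)^{1/2}\big(1+\|F_{\delta,\eta}-S\|_2\big).
$$
Taking $N\eta$ small gives $\|F_{\delta,\eta}-S\|_2\ge c$. Differentiation, restriction, and rescaling turn a sum of $N$ products into such a kernel $S$. This proves the claim.

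Choose $0<\tau<\frac12$ with $8C_1\tau\le c$. Suppose that $f_1,\dots,f_{m-1}$ have been selected from the family. Take $N_m>N_{m-1}$ such that
$$
\varepsilon_{N_m}\le\frac{\tau^m}{m},\qquad E_{N_m}\Big(\sum_{i<m}\tau^if_i\circ\Phi\Big)\le\frac{c\tau^m}{4}.
$$
Then select $f_m$ with $E_{2N_m}(f_m\circ\Phi)\ge c$. The series $f=\sum_m\tau^mf_m$ converges in every $X_t^\alpha$, and
$$
c\tau^m\le E_{N_m}(f\circ\Phi)+\tfrac14c\tau^m+2C_1\tau^{m+1}.
$$
Hence $E_{N_m}(f\circ\Phi)\ge\frac12c\,m\,\varepsilon_{N_m}$. ■

**Remark 2.** If $\nabla\Phi$ is continuous and monomial on $Q$, its pattern of nonzero entries is constant. Theorem 1 therefore applies to every $C^1$ transport map which is not coordinatewise.

## 4. Rigidity at the Critical Rate

For a Lipschitz map, the pattern of $\nabla\Phi$ may change from point to point. The next theorem excludes this as soon as the rate $\frac32-t$ survives.

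**Theorem 2.** *Let $\Phi$ be a transport map such that $f\circ\Phi\in X_t^{3/2-t}(Q)$ for all $f\in X_t^\infty(Q)$. Then $\Phi$ is coordinatewise. In particular, this holds if $\Phi$ preserves $X_t^\alpha(Q)$ for some $\alpha\ge\frac32-t$.*

**Proof.** By Theorem 1, $\nabla\Phi$ is monomial almost everywhere. By (1) and the Lipschitz bound, its nonzero entries have modulus at least some $c>0$. Let $u$ be a component of $\Phi$. The coordinate functions belong to $X_t^\infty(Q)$, so $u\in X_t^{3/2-t}(Q)$.

We first show that
$$
\partial_i\partial_ku\in L_1(Q)\qquad\text{for }i\ne k.\tag{2}
$$
Put $u_\lambda=\langle u,\psi_\lambda\rangle$. Since $\|\partial_i\partial_k\psi_\lambda\|_{L_1}\lesssim2^{j_i+j_k-|j|_1/2}$, it suffices to prove
$$
\sum_\lambda|u_\lambda|\,2^{j_i+j_k-|j|_1/2}<\infty.\tag{3}
$$
If $t=1$, then $q=1$, and (3) follows from $j_i+j_k-|j|_1/2\le|j|_\infty$.

If $t=0$, then $q=\frac12$, so that $\sum|u_\lambda|^{1/2}<\infty$. Since $u$ is Lipschitz, a vanishing moment in the finest direction gives $|u_\lambda|\lesssim2^{-|j|_\infty-|j|_1/2}$. Therefore
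$$
|u_\lambda|^{1/2}\,2^{j_i+j_k-|j|_1/2}\lesssim2^{(j_i+j_k)/4-|j|_\infty/2}\le1,
$$
and (3) follows again.

Let $U_i=\{\partial_iu\ne0\}$. By (2), $\partial_iu$ has an absolutely continuous representative on almost every line in a direction $k\ne i$. On almost every such line it omits the values of modulus in $(0,c)$. So it vanishes on the whole line or nowhere on it.

Consequently the characteristic function of $U_i$ depends only on $x_i$. The sets $U_i$ are disjoint up to null sets, whence $|U_i|\,|U_k|=|U_i\cap U_k|=0$ for $i\ne k$. Thus $u$ depends on a single variable. By (1), different components of $\Phi$ depend on different variables. ■

## 5. Flexibility below the Critical Rate

We need two lemmata for the case $q>1$, where it is not enough to bound the images of single wavelets. The first balances growth in a strong norm against decay in a weak one. This device was used for the regularity of convex integration solutions in [12]. We denote the unit sequences by $e_\lambda$.

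**Lemma 2.** *Let $T,S_0,S_1,\dots:\ell_2\to H^t$ be bounded linear operators. Suppose that, for some $a,b>0$,*
$$
\sup_\lambda\|S_ne_\lambda\|_{X_t^{1/2}}\lesssim2^{an},\qquad\|T-S_n\|_{\ell_2\to H^t}\lesssim2^{-bn}.
$$
*Then $T:\ell_q\to X_t^\alpha$ is bounded for $0<\alpha<b/(2a+2b)$.*

**Proof.** The matrix of $S_{n+1}-S_n$ has norm $\lesssim2^{an}$ on $\ell_1$ and $\lesssim2^{-bn}$ on $\ell_2$. By the Riesz–Thorin theorem, its norm on $\ell_q$ is $\lesssim2^{n(2\alpha a-(1-2\alpha)b)}$. This is summable, and $S_0$ is bounded by the same interpolation. ■

Fix $\rho\in C_c^\infty(\mathbf R^2)$ with integral $1$ and vanishing moments of orders $1$ and $2$. We write $\rho_h=h^{-2}\rho(\cdot/h)$ and $\Delta_zG=G(\cdot+z)-G$.

**Lemma 3.** *Let $0<b<1$. Suppose that $\|G_J\|_2\le\gamma_J$ and $\|\Delta_zG_J\|_2\le(2^J|z|)^b\gamma_J$ for $J\ge0$ and $|z|\le2^{-J}$. Then*
$$
\Big\|\sum_J(G_J-\rho_{2^{-J-n}}*G_J)\Big\|_2\lesssim2^{-bn}\|(\gamma_J)\|_{\ell_2}.
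$$

**Proof.** Let $m\in\mathbf Z$. By the hypotheses, the $L_2$ norm of $\hat G_J$ on the annulus $2^{J+m}\le|\xi|<2^{J+m+1}$ is $\lesssim2^{-bm}\gamma_J$. On this annulus $|1-\hat\rho(2^{-J-n}\xi)|\lesssim\min(1,2^{m-n})$. For fixed $m$ the annuli are disjoint. Finally, $\sum_m2^{-bm}\min(1,2^{m-n})\lesssim2^{-bn}$. ■

**Lemma 4.** *The fold $\Phi(x,y)=(\min(x,y),\max(x,y))$ acts boundedly on $X_t^\alpha(\mathbf R^2)$ for $0<\alpha<\frac32-t$.*

**Proof.** The operator defined by $Te_\lambda=\psi_\lambda^t\circ\Phi$ is bounded from $\ell_2$ to $H^t$. We first estimate a single $Te_\lambda$ for $\frac12<q\le1$, with $q=1$ if $t=1$. All atoms in this proof have order $3$.

Suppose $j_2\ge j_1$; the other case is symmetric. Put $w=2^{-j_2}$, and let $y_0$ lie in the support of the second factor of $\psi_\lambda$. We split $\psi_\lambda^t$ by a smooth dyadic partition of unity in $x-y_0$. This gives a central piece $\varphi$ with $|x-y_0|\lesssim w$, and outer pieces with $\pm(x-y_0)\sim2^mw$. We take the central piece wide enough that no outer piece meets the diagonal.

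An outer piece with $2^mw\le2^{-j_1}$ is an atom times $\mathcal O((2^{m+j_1}w)^{1/2})$. Only boundedly many other outer pieces are nonzero, and they are bounded multiples of atoms. Composition with $\Phi$ either annihilates an outer piece or adds its mirror image to it. By Lemma 1, the total contribution of the outer pieces is bounded in $X_t^\alpha$.

The function $F=\varphi\circ\Phi$ is supported in a square of side $\lesssim w$. It is continuous, and on both sides of the diagonal it satisfies $|\partial^\beta F|\lesssim w^{t-1-|\beta|}$ for $|\beta|\le3$. Put $h_n=2^{-n}w$ and
$$
F_0=\rho_w*F,\qquad F_n=(\rho_{h_n}-\rho_{h_{n-1}})*F\quad(n\ge1).
$$
Then $|\partial^\beta F_n|\lesssim2^{-n}w^{t-1}h_n^{-|\beta|}$ for every $\beta$. Outside a strip of width $\mathcal O(h_n)$ around the diagonal, the factor $2^{-n}$ improves to $2^{-3n}$.

A partition of unity on the scale $h_n$ splits $F_n$ into $\mathcal O(2^n)$ atoms with coefficients $\mathcal O(2^{-n(2-t)})$ and $\mathcal O(4^n)$ atoms with coefficients $\mathcal O(2^{-n(4-t)})$. Hence
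$$
\|F_n\|_{X_t^\alpha}^q\lesssim2^{n(1-q(2-t))}.\tag{4}
$$

For $t=0$ the right side is summable. The $q$-triangle inequality gives the assertion for $\frac12\le\alpha<\frac32$, and interpolation with $L_2$ gives the remaining values.

For $t=1$ define $S_ne_\lambda=\rho_{2^{-|j|_\infty-n}}*Te_\lambda$. By Lemma 1, translations are uniformly bounded on the Banach space $X_1^{1/2}$. So are, therefore, the convolutions with $\rho_h$. Together with (4) this yields $\|S_ne_\lambda\|_{X_1^{1/2}}\lesssim n+1$.

Let $f_J=\sum_{|j|_\infty=J}c_\lambda\psi^1_\lambda$, and let $\gamma_J$ be the $\ell_2$ norm of these coefficients. Then $\|f_J\|_{H^1}\lesssim\gamma_J$ and $\|f_J\|_{H^2}\lesssim2^J\gamma_J$. By the trace inequality,
$$
\int_{|x-y|\le2|z|}|\nabla f_J|^2\lesssim|z|\,\|\nabla f_J\|_2\|\nabla^2f_J\|_2\lesssim2^J|z|\,\gamma_J^2.
$$
On each side of the diagonal, $f_J\circ\Phi$ is $f_J$ or its mirror image. Thus $f_J\circ\Phi$ and its gradient satisfy, up to constants, the hypotheses of Lemma 3 with $b=\frac12$. We obtain $\|T-S_n\|_{\ell_2\to H^1}\lesssim2^{-n/2}$. Lemma 2, with $a$ arbitrarily small, completes the proof. ■

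By Remark 1, folding two of the $d$ variables already shows that the exponent in Theorem 2 is sharp. Much more is true.

**Definition 3.** We denote by $\mathcal D(Q)$ the set of diffeomorphisms *compactly isotopic to the identity*. These are the time-one maps of smooth time-dependent vector fields supported in a compact subset of $Q$.

**Theorem 3.** *Every $g\in\mathcal D(Q)$ is a uniform limit of transport maps which preserve $X_t^\alpha(Q)$ for $t=0,1$ and all $0<\alpha<\frac32-t$.*

**Remark 3.** We use the following standard facts. Let $\mathcal S$ be a set of continuous maps which is closed under composition and locally uniform limits. Say that a smooth, bounded, Lipschitz vector field *belongs to* $\mathcal S$ if its flow lies in $\mathcal S$ at all real times.

By Trotter's product formula these fields form a linear space. By Gronwall's inequality this space is closed under uniform limits within the stated class of fields. If a smooth time-dependent field belongs to $\mathcal S$ at each fixed time, with uniform bounds, then its time-one map lies in $\mathcal S$.

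The maps below are related to the origami maps of [3]. Generating flows from linear maps and univariate nonlinearities is familiar from control theory and deep learning, see [8].

**Proof of Theorem 3.** Put $s=x_1+x_2$ and $v=x_1-x_2$. A *pleat* is a map $(s,v)\mapsto(s,h(v))$ which leaves $x_3,\dots,x_d$ unchanged. Here $h$ is continuous and piecewise linear, with slopes $\pm1$ and locally finitely many breakpoints. Locally, and up to translations and the interchange of $x_1$ and $x_2$, a pleat is the identity or a fold.

Let $\mathcal S_0$ consist of the finite compositions of pleats and smooth coordinatewise diffeomorphisms of $\mathbf R^d$. On bounded sets these maps are Lipschitz and satisfy the measure condition of Definition 1. By Lemma 4, Remark 1, and a partition of unity, they preserve local membership in $X_t^\alpha$ for $\alpha<\frac32-t$. Let $\mathcal S$ be the closure of $\mathcal S_0$ under locally uniform convergence.

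For $\tau\ge0$, the function $e^{-2\tau}v$ is a uniform limit of functions $h$ as above. Dilating the $(x_1,x_2)$ plane, we see that $(s,v)\mapsto(e^\tau s,e^{-\tau}v)$ lies in $\mathcal S$. Conjugation by $x_2\mapsto-x_2$ gives the same for $\tau<0$.

The matrices which lie in $\mathcal S$ together with their inverses form a closed subgroup of $GL_d(\mathbf R)$. Its Lie algebra contains the matrix units $E_{ii}$ and, by what was just shown, all $E_{ik}+E_{ki}$. These generate the full matrix Lie algebra. Hence $\mathcal S$ contains every matrix of positive determinant.

A field $\sin(\xi\cdot x+c)\,a$ with $\xi\cdot a\ne0$ is linearly conjugate to a field of the form $\sin(\kappa x_1+c)\,\partial_1$, whose flow is coordinatewise. So it belongs to $\mathcal S$, and so do the constant fields. By Remark 3, all trigonometric polynomial fields belong to $\mathcal S$, and then all smooth periodic fields do.

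Extending the field which generates $g$ periodically, we find maps in $\mathcal S_0$ which converge to $g$ uniformly on $\bar Q$. After composing with slight contractions toward the center of $Q$, they map $\bar Q$ into itself. ■

## 6. Homeomorphisms Preserving Small Rates

In this section we remove the folds, at the price of a smaller range of $\alpha$.

**Theorem 4.** *There is an absolute constant $\alpha_1>0$ with the following property. For every $d\ge2$, each $g\in\mathcal D(Q)$ is a uniform limit of bi-Lipschitz homeomorphisms $\Theta$ of $\bar Q$ such that:*

- (a) *$\Theta$ is the identity near $\partial Q$; and*
- (b) *$f\mapsto f\circ\Theta$ is an automorphism of $X_t^\alpha(Q)$ for $t=0,1$ and all $0<\alpha<\alpha_1$.*

We first give a criterion for boundedness in the plane, and then construct maps which satisfy it.

**Definition 4.** Let $0<\varepsilon\le1$. A bi-Lipschitz homeomorphism $\Phi$ of $\mathbf R^2$ is an *$\varepsilon$-staircase map* if there is a closed set $Y$ with two properties. First, near each point outside $Y$, the map $\Phi^{-1}$ is affine with a monomial matrix. Second, every axis-parallel segment $S$ of length $|S|\le1$ satisfies
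$$
|\{z\in S:\operatorname{dist}(z,Y)\le\eta|S|\}|\le C\eta^\varepsilon|S|,\qquad0<\eta\le1.\tag{5}
$$

Thinness conditions of this kind are classical in the study of characteristic functions as multipliers, see [5].

**Lemma 5.** *An $\varepsilon$-staircase map acts boundedly on $X_t^\alpha(\mathbf R^2)$ for $t=0,1$ and $0<\alpha<\varepsilon/74$.*

**Proof.** Let $Te_\lambda=\psi_\lambda^t\circ\Phi$. We verify the hypotheses of Lemma 2 with $a=9$ and $b=\varepsilon/4$. All atoms in this proof have order $2$. The definition of $S_ne_\lambda$ depends on the shape of $\psi_\lambda$.

*Elongated wavelets, $|j_1-j_2|\ge n$.* By symmetry it suffices to treat $j_2\ge j_1+n$. Write $\psi_\lambda=\psi_I(x)\psi_K(y)$, where the labels $I$ and $K$ also denote supporting intervals. We split $\psi_\lambda^t$ into $\mathcal O(2^n)$ pieces by a smooth partition of unity in $x$ on the scale $h=2^{-j_1-n}\ge2^{-j_2}$. Each piece is a bounded multiple of an atom, on a rectangle of diameter $\lesssim h$.

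Call a piece good if its rectangle misses $Y$. On such a rectangle $\Phi^{-1}$ is a single monomial affine map of bounded distortion. So the piece composed with $\Phi$ is again a bounded multiple of an atom. Let $S_ne_\lambda$ be the sum of these compositions. Its norm in $X_t^{1/2}$ is $\lesssim2^n$.

The other pieces add up to $2^{-tj_2}b_\lambda(x)\psi_K(y)$. Fix $y_K\in K$ and put $D_K(x)=\operatorname{dist}((x,y_K),Y)$. Then
$$
|b_\lambda|+2^{-j_2}|b_\lambda'|\lesssim2^{j_1/2}\chi_{B_\lambda},\qquad B_\lambda=\{x\in I:2^{j_1}D_K(x)\le C2^{-n}\}.
$$
Keep $K$ fixed. By (5), $D_K>0$ almost everywhere, and
$$
2^{j_1}\int_I(2^{j_1}D_K)^{-\varepsilon/2}\,dx\lesssim1.
$$
Since the intervals of one level have bounded overlap, summing a geometric series gives
$$
\sum_I(2^{j_1}D_K)^{\varepsilon/2}\chi_{B_\lambda}\lesssim2^{-\varepsilon n/2}.
$$
The Cauchy–Schwarz inequality now yields
$$
\Big\|\sum_I|c_\lambda|\,2^{j_1/2}\chi_{B_\lambda}\Big\|_2^2\lesssim2^{-\varepsilon n/2}\sum_I|c_\lambda|^2.\tag{6}
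$$
With $v_K=\sum_Ic_\lambda b_\lambda$, the univariate norm equivalences in $y$ give
$$
\Big\|\sum_K2^{-tj_2}v_K\otimes\psi_K\Big\|_{H^t}^2\lesssim\sum_K\big(\|v_K\|_2^2+2^{-2j_2}\|v_K'\|_2^2\big).
$$
Composition with $\Phi$ is bounded on $H^t$. By (6), the elongated wavelets therefore contribute $\lesssim2^{-\varepsilon n/4}$ to $\|T-S_n\|_{\ell_2\to H^t}$.

*The remaining wavelets, $|j_1-j_2|<n$.* Put $J=|j|_\infty$, $h=2^{-J-n}$, and $S_ne_\lambda=\rho_h*Te_\lambda$. This function is supported in a square of side $\ell\sim2^{-\min(j_1,j_2)}\le2^{2n}h$. Its derivatives are $\lesssim2^{J(1-t)}h^{-|\beta|}$. It is thus an atom times
$$
\mathcal O\big((2^J\ell)^{1-t}(\ell/h)^4\big)=\mathcal O(2^{9n}).
$$

Let $G_\lambda$ be $Te_\lambda$ or, if $t=1$, also one of its first derivatives. We claim that
$$
\|\Delta_zG_\lambda\|_2\lesssim(2^J|z|)^{\varepsilon/2},\qquad|z|\le2^{-J}.\tag{7}
$$
Let $R$ be the supporting rectangle of $\psi_\lambda$. The differences of $\psi_\lambda^t\circ\Phi$ and of $(\nabla\psi^1_\lambda)\circ\Phi$ are $\lesssim2^J|z|\,|R|^{-1/2}$, and they are supported in sets of measure $\lesssim|R|$.

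If $t=1$, the chain rule produces one more term, namely $((\nabla\psi_\lambda^1)\circ\Phi)\,\Delta_z\nabla\Phi$. It is $\lesssim|R|^{-1/2}$, and it vanishes at $x$ unless $\Phi(x)\in R$ and $\operatorname{dist}(\Phi(x),Y)\lesssim|z|$. By (5) and Fubini's theorem, these points have measure $\lesssim(2^J|z|)^\varepsilon|R|$. This proves (7).

Now fix the difference $j_2-j_1$. Then each $J$ determines one level, on which the supports of the $G_\lambda$ have bounded overlap. Hence Lemma 3 applies, with exponent $\varepsilon/2$, to the sums of $c_\lambda G_\lambda$ over these levels. There are fewer than $2n$ possible differences. The contribution to $\|T-S_n\|_{\ell_2\to H^t}$ is therefore $\lesssim n2^{-\varepsilon n/2}\lesssim2^{-\varepsilon n/4}$. ■

The construction takes place near the matrix
$$
A_*=\begin{pmatrix}1&-1\\1&1\end{pmatrix}.
$$

**Lemma 6.** *There are $\varepsilon\in(0,1]$, a closed ball $\mathcal B$ of positive radius centered at $A_*$, and a lattice triangulation $\mathcal T$ of the plane with the following property. Let $0<h\le1$. Let $\Phi_0:\mathbf R^2\to\mathbf R^2$ be continuous and affine on each triangle of $h\mathcal T$, with gradients in $\mathcal B$. Then there is a map $\Phi$ such that:*

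- (a) *$\Phi$ and $\Phi^{-1}$ are $\varepsilon$-staircase maps, with an absolute bi-Lipschitz constant;*
- (b) *$\|\Phi-\Phi_0\|_\infty\lesssim h$; and*
- (c) *on each triangle of $h\mathcal T$, $\Phi$ is determined by the restriction of $\Phi_0$ to that triangle.*

**Proof.** *Step 1: Rank-one directions.* We write
$$
A=(a_1,a_2,a_3,a_4)\quad\text{for}\quad A=\begin{pmatrix}a_1&-a_3\\a_4&a_2\end{pmatrix}.
$$
Thus $\det A=a_1a_2+a_3a_4$ and $A_*=(1,1,1,1)$. With $A$ we associate eight matrices $V$, namely, for $M\in\{2,3\}$,
$$
\Big(-M,\frac{a_3a_4}M,a_3,a_4\Big),\quad\Big(\frac{a_3a_4}M,-M,a_3,a_4\Big),\quad\Big(a_1,a_2,-M,\frac{a_1a_2}M\Big),\quad\Big(a_1,a_2,\frac{a_1a_2}M,-M\Big).
$$
Each has rank one. For $A$ near $A_*$, each matrix $D=A-V$ is monomial, with determinant near $M-1/M>0$.

At $A=A_*$ the eight matrices span $\mathbf R^4$. The four with $M=2$ have sum $\frac12A_*$, and the four with $M=3$ have sum $-\frac23A_*$. So a combination of all eight with positive coefficients vanishes, and $0$ is an interior point of their convex hull.

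Hence there is $c>0$ such that, if the radius $r_0$ of $\mathcal B$ is small, each $A\in\mathcal B$ has an associated $V$ with $\langle V,A-A_*\rangle\le-c|A-A_*|$. We fix one such $V$ for each $A$. Then
$$
|A+\tau V-A_*|^2\le|A-A_*|^2-2c\tau|A-A_*|+C\tau^2.
$$
For a sufficiently small fixed $\tau>0$, all the matrices $A+\tau V$ thus lie in a compact subset of the interior of $\mathcal B$.

Call a direction *oblique* if it is not parallel to an axis. At $A_*$ the kernels of the matrices $V$ have directions $(1,\pm M)$ and $(M,\pm1)$. These directions and their images under $A_*$ are oblique. The same is true of $p=(1,4)$, which is transversal to all the kernels. We choose $\mathcal T$ so that its edges also have this property. We take $r_0$ so small that these properties persist uniformly for matrices in $\mathcal B$ and for nearby directions.

*Step 2: The basic modification.* Given $A\in\mathcal B$, choose a unit vector $v\in\ker V$. With $\vartheta=\tau/(1+\tau)$ and a small constant $H>0$, put
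$$
P=\operatorname{conv}\{\pm v,\pm Hp\},\qquad P'=\operatorname{conv}\{\pm v,\pm\vartheta Hp\}.
$$
The parallelogram $P$ consists of $P'$ and four triangles. Let $\varphi$ equal $Ax$ on $\partial P$ and $Dx$ on $P'$, and let it be affine on each of the triangles. This is consistent, because $Av=Dv$. On each triangle the gradient $B$ satisfies
$$
Bp=(A+\tau V)p,\qquad Bv=Av\pm H\tau Vp.
$$
Hence $B=A+\tau V+\mathcal O(H)$, which lies in $\mathcal B$ if $H$ is small.

The diagonal $[-v,v]$ cuts $P$ into two triangles, each of which is divided into three parts by one interior vertex. All gradients have positive determinant. So the image of that vertex has positive barycentric coordinates in the image triangle. Thus $\varphi$ is a homeomorphism of $P$ onto $AP$.

We fix $H$ so small that two further conditions hold. First, all edges of the five pieces and of their images are uniformly oblique. Second, in the coordinates $(\xi,\eta)$ given by $\xi Hp+\eta v$, axis-parallel lines have slope
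$$
|d\eta/d\xi|\le\tfrac12,\tag{8}
$$
and likewise in the coordinates given by $\xi HAp+\eta Av$. This is possible since $v$ and $Av$ are uniformly oblique. All shapes which occur are now uniformly nondegenerate.

*Step 3: Iteration.* Let $T$ be a triangle on which the current map has gradient $A\in\mathcal B$. Measure distances in the norm whose unit ball is $P$, and consider the dyadic grids generated by $P$. The *cells* of $T$ are the maximal dyadic parallelograms $W\subset T$ with $\operatorname{dist}(W,\partial T)\ge4\operatorname{diam}W$. They tile the interior of $T$. If $z\in W$ and $w=\operatorname{diam}W$, then maximality gives
$$
4w\le\operatorname{dist}(z,\partial T)\le10w.\tag{9}
$$
It follows that the closed ball of radius $w$ around $z$ meets only cells with diameters in $[w/2,2w]$, and at most $36$ of them.

On each cell we replace the affine map by a translated and rescaled copy of $\varphi$ with the same boundary values. We call the copy of $P'$ a *good piece*, and never change the map on it again. The four triangles have gradients in $\mathcal B$ and are treated in the next generation. Generation $0$ consists of the triangles of $h\mathcal T$. By (9), Euclidean diameters decrease by a factor of at least $8$ in each generation.

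Let $L$ bound the norms of all the gradients which occur and of their inverses. The map $\Phi_0$ is a small Lipschitz perturbation of $A_*$, and hence an $L$-bi-Lipschitz homeomorphism. Replacement on one cell keeps this property, because the cell and its image are convex and the boundary values are unchanged. The property also passes to uniform limits.

The maps of the successive generations therefore converge uniformly to an $L$-bi-Lipschitz homeomorphism $\Phi$, which satisfies (b) and (c). The image of a piece is not altered by later generations.

*Step 4: Proof of (5).* Let $Z$ be the complement of the union of the interiors of the good pieces. Outside $Z$, the map $\Phi$ is locally affine and monomial.

**Claim.** *There is an absolute constant $\kappa\in(0,1)$ such that every axis-parallel segment $S$ with $|S|\le h$ contains a point at distance at least $\kappa|S|$ from $Z$. The same holds for $\Phi(Z)$.*

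We use the following observation. If an axis-parallel segment lies in a convex polygon with uniformly oblique edges, then the distance from its midpoint to the boundary is at least a constant times its length. This settles the case in which a good piece contains a fixed proportion of $S$.

If $S$ is not inside a good piece, there is a first generation in which it meets the boundary of a piece, because the diameters tend to zero. Some piece of this generation contains a fixed proportion of $S$. In generation $0$ this is clear. In a later generation, $S$ lies in a triangle of the preceding one. By the observation and (9), a subsegment of length $\gtrsim|S|$ around the midpoint is then covered by $36$ cells, each consisting of five pieces.

We are left with the case of a triangle $T$ such that $S'=S\cap T$ has length $\gtrsim|S|$ and meets $\partial T$. We use the norm associated with $T$. Let $z$ be the midpoint of $S'$, and let $w$ be the diameter of a cell of $T$ containing $z$. By the observation and (9), $w\gtrsim|S|$. Since $S'$ meets $\partial T$, it extends at least $4w$ on both sides of $z$.

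The part of $S'$ within distance $w$ of $z$ is covered by at most $36$ cells. One of them, $W$, meets $S'$ in a chord of length at least $\frac1{36}\operatorname{diam}W$. All of $W$ lies within distance $3w$ of $z$. Normalize $W$ to $\{|\xi|+|\eta|\le1\}$, and write the line containing $S'$ as $\eta=\eta_0+\sigma\xi$. By (8), $|\sigma|\le\frac12$, so the chord has length at most $6(1-|\eta_0|)$. Therefore
$$
1-|\eta_0|\ge\tfrac1{108}.
$$
The point $(0,\eta_0)$ belongs to $S'$. It lies on the long diagonal of the good piece in $W$, away from both ends. Its distance from $Z$ is thus $\gtrsim w\gtrsim|S|$.

The images of the pieces have the same nested structure, with $AP$ in place of $P$. They satisfy the same conditions on edges and slopes, and the image of a good piece contains the long diagonal of its image cell. So the argument also applies to $\Phi(Z)$, and the claim is proved.

Now divide $S$ into $m=\lceil2/\kappa\rceil$ equal parts. One of them has distance at least $\kappa|S|/2$ from $Z$. Repeat this in each of the other parts. After $k$ steps, the points of $S$ within distance $\frac12\kappa m^{-k}|S|$ of $Z$ have measure at most $(1-1/m)^k|S|$.

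This gives (5) for $Z$, with the absolute exponent $\varepsilon=\log(m/(m-1))/\log m$, and likewise for $\Phi(Z)$. Passing from $|S|\le h$ to $|S|\le1$ only changes $C$. Taking $Y=\Phi(Z)$ for $\Phi$ and $Y=Z$ for $\Phi^{-1}$, we obtain (a). ■

**Proof of Theorem 4.** Put $\alpha_1=\varepsilon/74$, with $\varepsilon$ from Lemma 6. Let $\mathcal G_d$ be the group of bi-Lipschitz homeomorphisms of $[0,1]^d$ which satisfy (a) and (b), and let $\overline{\mathcal G}_d$ be its uniform closure. By Remark 3, it suffices to show that every smooth vector field with compact support in $Q$ belongs to $\overline{\mathcal G}_d$.

Let $d=2$. Suppose that a smooth diffeomorphism $g$ is the identity outside a compact subset of $Q$ and is sufficiently $C^1$-close to the identity. Let $g_h$ be its piecewise affine interpolant on $h\mathcal T$. We apply Lemma 6 to $A_*g_h$ and to $A_*$, and call the resulting maps $\Phi$ and $\Psi$.

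For small $h$, these maps agree outside a compact subset of $Q$. Hence $\Theta=\Psi^{-1}\circ\Phi$ is the identity there, and $\|\Theta-g\|_\infty\lesssim h$. By Lemma 5 and Remark 1, $\Theta\in\mathcal G_2$. Every flow is a finite composition of such maps $g$, which settles the case $d=2$.

Let $d\ge3$, and assume the assertion in lower dimensions. Let $\Theta\in\mathcal G_{d-1}$ act on $(x_1,\dots,x_{d-1})$, and let $\Theta'\in\mathcal G_2$ act on $(x_1,x_d)$. By Remark 1, both maps satisfy (b) on $Q$. Their commutator also satisfies (a). Indeed, if a coordinate is close to $0$ or $1$, neither map changes it, and at least one of the two maps acts as the identity. So the commutator lies in $\mathcal G_d$.

We pass to uniform limits and use the commutator formula for flows. It follows that $\overline{\mathcal G}_d$ contains the flows of all brackets
$$
\big[\zeta(x_1)\phi(x_2,\dots,x_{d-1})\,\partial_1,\ \chi(x_1)\omega(x_d)\,\partial_1\big]=(\zeta\chi'-\chi\zeta')\,\phi\,\omega\,\partial_1,
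$$
where $\zeta,\phi,\chi,\omega$ are test functions.

The functions $\zeta\chi'-\chi\zeta'$ span $C_c^\infty(0,1)$. Taking $\zeta=1$ on the support of $\chi$ gives all test functions of mean zero. Taking $\zeta=x_1$ there gives a function with integral $-2\int\chi$.

By symmetry, the same conclusion holds for each $\partial_i$. Sums of products of test functions are uniformly dense in $C_c^\infty(Q)$, so Remark 3 completes the induction. ■

**Remark 4.** Let two bi-Lipschitz parametrizations of one domain over $Q$ be given. By Theorem 2, they can define the same class $A_q^\alpha(H^1)$ for some $\alpha\ge\frac12$, or the same class $A_q^\alpha(L_2)$ for some $\alpha\ge\frac32$, only if they differ by a coordinatewise map. This does not contradict the regularity results in [11], which concern particular functions in suitable coordinates. It shows that the spaces themselves cannot be made independent of these coordinates.

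**Remark 5.** Theorems 2 and 3 determine the critical rate exactly in the class of transport maps. For bi-Lipschitz homeomorphisms we have proved flexibility for $\alpha<\alpha_1$ and rigidity for $\alpha\ge\frac32-t$. We have not determined where the transition occurs in this smaller class.

## References

1. H.-J. BUNGARTZ, M. GRIEBEL (2004): *Sparse grids*. Acta Numer., **13**:147–269.
2. A. COHEN, I. DAUBECHIES, P. VIAL (1993): *Wavelets on the interval and fast wavelet transforms*. Appl. Comput. Harmon. Anal., **1**:54–81.
3. B. DACOROGNA, P. MARCELLINI, E. PAOLINI (2008): *Lipschitz-continuous local isometric immersions: Rigid maps and origami*. J. Math. Pures Appl., **90**:66–81.
4. H.-J. FLAD, W. HACKBUSCH, R. SCHNEIDER (2007): *Best N-term approximation in electronic structure calculations. II. Jastrow factors*. M2AN Math. Model. Numer. Anal., **41**:261–279.
5. M. FRAZIER, B. JAWERTH (1990): *A discrete transform and decompositions of distribution spaces*. J. Funct. Anal., **93**:34–170.
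6. H. HARBRECHT, R. VON RICKENBACH (2024): *On Sobolev and Besov spaces of hybrid regularity*. arXiv:2411.04837.
7. B. KLEINER, S. MÜLLER, L. SZÉKELYHIDI, JR., X. XIE: *Sobolev mappings of Euclidean space and product structure*. Preprint.
8. Q. LI, T. LIN, Z. SHEN (2023): *Deep learning via dynamical systems: An approximation perspective*. J. Eur. Math. Soc., **25**:1671–1709.
9. S. MÜLLER, V. ŠVERÁK (2003): *Convex integration for Lipschitz mappings and counterexamples to regularity*. Ann. of Math., **157**:715–742.
10. V. K. NGUYEN, M. ULLRICH, T. ULLRICH (2017): *Change of variable in spaces of mixed smoothness and numerical integration of multivariate functions on the unit cube*. Constr. Approx., **46**:69–108.
11. P.-A. NITSCHE (2006): *Best N term approximation spaces for tensor product wavelet bases*. Constr. Approx., **24**:49–70.
12. A. RÜLAND, C. ZILLINGER, B. ZWICKNAGL (2018): *Higher Sobolev regularity of convex integration solutions in elasticity: The Dirichlet problem with affine data in* $\operatorname{int}(K^{lc})$. SIAM J. Math. Anal., **50**:3791–3841.
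13. W. SICKEL, T. ULLRICH (2009): *Tensor products of Sobolev–Besov spaces and applications to approximation from the hyperbolic cross*. J. Approx. Theory, **161**:748–786.
14. H. TRAN, D. P. TRUONG (2026): *The coordinate dependence of numerical rank: Charts adapted to level sets*. arXiv:2611.28998.
15. H. TRIEBEL (1983): *Theory of Function Spaces*. Basel: Birkhäuser.
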